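# Exact Learning of $\mathcal{EL}$ Terminologies: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Duarte, Konev and Ozaki that their algorithm learns $\mathcal{EL}$ terminologies in time exponential only in the vocabulary and the largest concept expression. Two inductions, based on a five-rule calculus, replace the analysis of homomorphisms into canonical models. The proof also removes a logarithmic factor from the exponent.

## 1 Introduction

In Angluin's exact learning model [1], a learner identifies an unknown ontology $\mathcal O$ by questioning a teacher. It may ask whether an inclusion follows from $\mathcal O$, and whether a hypothesis is equivalent to $\mathcal O$. For $\mathcal{EL}$ terminologies this cannot be done in polynomial time [6]. Duarte, Konev and Ozaki [3, Theorem 2] showed that the algorithm behind their ExactLearner system succeeds in
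$$O\big(|\Sigma_{\mathcal O}|^{2|C_{\mathcal O}|\cdot|\Sigma_{\mathcal O}|+2}\cdot|C\sqsubseteq D|^2\big)$$
steps. Here $\Sigma_{\mathcal O}$ is the vocabulary, $C_{\mathcal O}$ is the largest concept in $\mathcal O$, and $C\sqsubseteq D$ is the largest counterexample received.

The algorithm rewrites each counterexample into a *right* or *left essential* one, and the main task is to show that there are few of these. The proof in [3] uses possibly infinite canonical models. On the right it constructs an injective homomorphism, relying on Lemmas 29 and 32 of [6] and their proofs. On the left it shows that a partial homomorphism covers the counterexample, by comparing the canonical models before and after a deletion.

In this paper we prove the same theorem, for the same algorithm, without these constructions. On the right, an induction shows that all essential inclusions for a given name come from pruning one fixed tree (Lemma 3). On the left, a shortest derivation of a missing label uses no more edges of the counterexample than a single axiom has (Lemma 4). The theorem then follows by counting. We also account for the cost of each iteration, including the learner's own reasoning. The only external result we use is that the least model of a set of definite propositional Horn clauses is computable in linear time [2].

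**Related work.** The algorithm and the theorem are from [3], and are reused in [8]. The rewriting rules go back to [6], as does the idea that sibling merging forces distinct nodes to have distinct witnesses. Our calculus is a variant of Hofmann's [4]. Konev, Ludwig, Walther and Wolter [5] used his calculus to study the logical difference between terminologies, and Lemmas 1 and 2 adapt facts known from that work (see also [7]). We prove them here in the form we need. Our contribution is the resulting analysis of essential inclusions.

## 2 Preliminaries

**Description logic.** $\mathcal{EL}$ concepts are built from $\top$ and concept names (briefly, *names*) using $\sqcap$ and $\exists r.C$, with the usual semantics. The letters $A,B$ denote names. A *terminology* is a finite set of inclusions, each with a name on at least one side, in which no name is the left-hand side of two inclusions. The size $|C|$ is the length of $C$ as a string, with each concept or role name counted as one symbol. Sizes of inclusions and ontologies are obtained by summing.

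We treat a concept $C$ as an unordered tree whose edges carry roles and whose nodes $d$ carry sets of names $l(d)$. The subtree at $d$ is $C_d$, and deleting it, for $d$ not the root, leaves $C\setminus d$. The *conjuncts* of $C$ are the names in its root label and the concepts $\exists r.C_d$ for the $r$-successors $d$ of its root. An *atom* is a concept with exactly one conjunct.

A *pruning* of $C$ results from deleting zero or more subtrees at non-root nodes, so $C$ implies each of its prunings. A *fragment* of $C$ is a pruning of some $C_d$. It is *proper* if it omits a node of $C$.

**A calculus.** For a terminology $\mathcal T$, let $\vdash$ be the least relation on concepts such that:

1. $E\vdash A$ if $A$ is a conjunct of $E$;
2. $E\vdash\exists r.F$ if $E'\vdash F$ for some conjunct $\exists r.E'$ of $E$;
3. $E\vdash F$, for $F$ not an atom, if $E\vdash X$ for all conjuncts $X$ of $F$;
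4. $E\vdash A$ if $E\vdash L$ for some $L\sqsubseteq A\in\mathcal T$;
5. $E\vdash X$, for $X$ an atom, if $E\vdash B$ and $D\vdash X$ for some $B\sqsubseteq D\in\mathcal T$.

Call $E'$ an *$r$-witness* of $E$ if $\exists r.E'$ is a conjunct of $E$, or of some $D$ with $B\sqsubseteq D\in\mathcal T$ and $E\vdash B$.

**Lemma 1.** *(i) $E\vdash\exists r.F$ iff $E'\vdash F$ for some $r$-witness $E'$ of $E$. (ii) $E\vdash F$ iff $\mathcal T\models E\sqsubseteq F$.*

*Proof.* (i) Rules 2 and 5 give "if". For "only if", use induction on the derivation. If it ends in Rule 2, we are done. Otherwise it ends in Rule 5, with premises $E\vdash B$ and $D\vdash\exists r.F$. Every $r$-witness of $D$ is one of $E$, because $D\vdash B'$ implies $E\vdash B'$ by Rule 5. So the induction hypothesis gives the claim.

(ii) The rules are sound. For the converse, let $\mathcal I$ have all concepts as its elements, with $E\in A^{\mathcal I}$ iff $E\vdash A$, and $(E,E')\in r^{\mathcal I}$ iff $E'$ is an $r$-witness of $E$. By (i), Rule 3 and induction on $F$, we have $E\in F^{\mathcal I}$ iff $E\vdash F$. By Rules 1–3, every concept derives each of its conjuncts. Hence $E\in E^{\mathcal I}$, and Rules 4 and 5 give $\mathcal I\models\mathcal T$. Thus $\mathcal T\models E\sqsubseteq F$ implies $E\in F^{\mathcal I}$, that is, $E\vdash F$. □

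Suppose that $\mathcal T$, $C$ and $D$ have total size $n$ and use at most $s$ names. A derivation between two of their subconcepts (subtrees and conjuncts of subtrees) involves only such subconcepts. The rule instances on these form Horn clauses of total size $O(sn^2)$, where the factor $s$ comes from Rule 5. By [2], the *table* of all $\mathcal T$-entailments between the subconcepts can be computed in $O(sn^2)$ steps.

**Subsumption learning framework.** The target is a non-empty terminology $\mathcal O$. The learner knows the set $\Sigma_{\mathcal O}$ of its concept and role names, and all queries and answers are over $\Sigma_{\mathcal O}$. A *membership query* asks whether $\mathcal O\models C\sqsubseteq D$. An *equivalence query* asks whether $\mathcal H\equiv\mathcal O$. If not, the oracle returns a *counterexample*, an inclusion entailed by exactly one of the two.

As in [3], an oracle call is one step. All other work is counted on a random access machine. Trees are edited in place, with successors kept in linked lists, so adding a name, merging two siblings, deleting a subtree, or undoing such an edit takes $O(|\Sigma_{\mathcal O}|)$ steps.

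## 3 Learning $\mathcal{EL}$ ontologies

Put $s=|\Sigma_{\mathcal O}|$ and $c=|C_{\mathcal O}|$, and let $e$ be the largest number of edges of a concept in $\mathcal O$. Each edge takes three symbols ($\exists$, a role and a dot), so $c\ge 3e+1$. Let $m$ be the size of the largest counterexample so far ($m=1$ if there is none), and let $n=m+|\mathcal H|$. The notation $O^*$ hides a factor $s^q(e+1)^q$, for an absolute constant $q$.

> **Algorithm 1** (Duarte, Konev and Ozaki [3])
>
> 1. $\mathcal H:=\{A\sqsubseteq B\mid A,B\in\Sigma_{\mathcal O},\ \mathcal O\models A\sqsubseteq B\}$.
> 2. While the equivalence query for $\mathcal H$ yields a counterexample, do Lines 3–6.
> 3. Turn it into a counterexample $C'\sqsubseteq D'$ with a name on one side.
> 4. If $C'$ is a name, rewrite $C'\sqsubseteq D'\sqcap\bigsqcap_{C'\sqsubseteq F\in\mathcal H}F$ into a right $\mathcal O$-essential $\alpha$.
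> 5. Otherwise, rewrite $C'\sqsubseteq D'$ into a left $\mathcal O$-essential $\alpha$.
> 6. Add $\alpha$ to $\mathcal H$.
> 7. Return $\mathcal H$.

The rewriting rules are recalled below. Each of them preserves being entailed by $\mathcal O$ and not by $\mathcal H$. Therefore $\mathcal O\models\mathcal H$ throughout, every counterexample is entailed by $\mathcal O$, and no $\alpha$ is added twice. We regard $\mathcal H$ as a terminology by conjoining inclusions with the same name on the left. All tables are computed for $\mathcal H$, while $\vdash$ and witnesses refer to $\mathcal O$.

**Lemma 2.** *Line 3 can be carried out in $O^*(n^2)$ steps without enlarging the counterexample.*

*Proof.* Compute the table for the counterexample $C\sqsubseteq D$, and pick a conjunct $X$ of $D$ with $\mathcal H\not\models C\sqsubseteq X$. If $X$ is a name, return $C\sqsubseteq X$. If $X=\exists r.F$, Lemma 1 leaves two cases.

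- Some conjunct $\exists r.E$ of $C$ has $\mathcal O\models E\sqsubseteq F$. Then $E\sqsubseteq F$ is a counterexample, and we recurse on it.
- Otherwise, some $B$ has $\mathcal O\models C\sqsubseteq B$ and $\mathcal O\models B\sqsubseteq X$. Since $\mathcal H$ cannot entail both inclusions, we return one that it does not entail.

The one table and $O(n+s)$ membership queries suffice for the whole recursion. □

### Right $\mathcal O$-essential concept inclusions

A *strengthening* of $C$ results from adding a new name to one label, or from identifying two $r$-successors of a node. An inclusion $A\sqsubseteq C$ is *right $\mathcal O$-essential* when the following rules are exhausted.

- **Concept saturation and sibling merging.** Pass to $A\sqsubseteq C'$, where $C'$ is a strengthening of $C$ with $\mathcal O\models A\sqsubseteq C'$.
- **Decomposition on the right.** Take a node $d$, an $r$-successor $d'$ of $d$, and $B\in l(d)$ with $\mathcal O\models B\sqsubseteq\exists r.C_{d'}$. If $d$ is the root, require also $B\not\equiv_{\mathcal O}A$. (a) If $\mathcal H\not\models B\sqsubseteq\exists r.C_{d'}$, pass to this inclusion. (b) Otherwise, pass to $A\sqsubseteq C\setminus d'$.

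In case (b), $C\setminus d'$ is $\mathcal H$-equivalent to $C$, so this case too preserves counterexamples.

Call $C$ *tight for $E$* if $\mathcal O\models E\sqsubseteq C$ but $\mathcal O\not\models E\sqsubseteq C'$ for every strengthening $C'$ of $C$. Let $\widehat E$ be $E$ with the label of each node $x$ replaced by $\{B\mid\mathcal O\models E_x\sqsubseteq B\}$. Finally, let
$$G_A=A\sqcap\bigsqcap\{D\mid B\sqsubseteq D\in\mathcal O,\ B\equiv_{\mathcal O}A\}.$$
This concept is $\mathcal O$-equivalent to $A$ and has at most $se$ edges.

**Lemma 3.** *If $A\sqsubseteq C$ is a right $\mathcal O$-essential counterexample, then $C$ is a pruning of $\widehat{G_A}$.*

*Proof.* Since $C$ is tight for $G_A$, it suffices to prove the following by induction from the leaves of $C$ upwards: if $C_d$ is tight for $E$, where $E=G_A$ in case $d$ is the root, then $C_d$ is a pruning of $\widehat E$.

By tightness, $l(d)$ is the root label of $\widehat E$. For each $r$-successor $d'$ of $d$, use Lemma 1 to choose an $r$-witness $E'$ of $E$ with $\mathcal O\models E'\sqsubseteq C_{d'}$.

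We check that $\exists r.E'$ is a conjunct of $E$. Suppose it comes from some $B\sqsubseteq D\in\mathcal O$ with $E\vdash B$. Then $B\in l(d)$ and $\mathcal O\models B\sqsubseteq\exists r.C_{d'}$. As decomposition does not apply, $d$ is the root and $B\equiv_{\mathcal O}A$. But then the conjuncts of $D$ are conjuncts of $G_A=E$.

Distinct successors of $d$ receive distinct conjuncts of $E$, since otherwise merging them would contradict tightness. Likewise $C_{d'}$ is tight for $E'$, since a strengthening of $C_{d'}$ implied by $E'$ gives a strengthening of $C_d$ implied by $E$. By induction, each $C_{d'}$ is a pruning of its own $\widehat{E'}$. So $C_d$ is a pruning of $\widehat E$. □

We shall count these prunings directly. This avoids the estimate $|C|\le cs$ of [3, Lemma 2], which can fail when many names are equivalent.

*Example 1.* Let $\mathcal O=\{A_i\sqsubseteq A_{i+1}\sqcap\exists r_i.A_1\mid 1\le i\le k\}$, where $A_{k+1}=A_1$, and let $K=A_1\sqcap\dots\sqcap A_k$. Then $A_1\sqsubseteq K\sqcap\bigsqcap_i\exists r_i.K$ is right $\mathcal O$-essential. Its right-hand side has size greater than $k^2$, whereas $cs=O(k)$.

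### Left $\mathcal O$-essential concept inclusions

An inclusion $C\sqsubseteq A$ is *left $\mathcal O$-essential* when the following rules are exhausted.

- **Concept saturation for $\mathcal H$.** Pass to $C'\sqsubseteq A$, where $C'$ adds a new name to one label of $C$ and $\mathcal H\models C\sqsubseteq C'$.
- **Decomposition on the left.** Pass to a counterexample $C_d\sqsubseteq B$ or $C\setminus d\sqsubseteq B$, where $d$ is not the root.

Call a concept $P$ *open* if $\mathcal O\models P\sqsubseteq B$ for some $B$ missing from its root label. The left-hand side of a counterexample $C\sqsubseteq A$ is open, and so is any concept with an open pruning.

**Lemma 4.** *Every open concept $C$ has an open fragment with at most $e$ edges.*

*Proof.* Among all derivations of statements $C_d\vdash B$, with $d$ a node of $C$ and $B\notin l(d)$, take one with the fewest rule applications. It ends in Rule 4 or 5. So it has a premise $C_d\vdash L$, where $L$ is a left-hand side in $\mathcal O$ and $\mathcal O\models L\sqsubseteq B$.

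We claim that whenever a proper subderivation proves $C_x\vdash F$, for a node $x$ of $C$, some pruning $P$ of $C_x$ with no more edges than $F$ satisfies $\mathcal O\models P\sqsubseteq F$. We use induction on the subderivation.

- If $F$ is a name, then $F\in l(x)$ by minimality. Take the node $x$ alone.
- If the last rule is Rule 5, with premise $C_x\vdash B'$, then $\mathcal O\models B'\sqsubseteq F$, and $B'\in l(x)$ by minimality. Again take $x$ alone.
- For Rule 2, attach to $x$ the pruning obtained for the successor.
- For Rule 3, take $x$ together with the union of the prunings obtained for the conjuncts.

Applied to $C_d\vdash L$, the claim gives the required fragment. □

Call $C$ *$\mathcal H$-closed* if $\mathcal H\models C_d\sqsubseteq B$ implies $B\in l(d)$, for all $d$ and $B$. Fragments inherit this property. So a fragment $P$ of an $\mathcal H$-closed concept is open iff some $P\sqsubseteq B$ is a counterexample.

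**Corollary 1.** *If $C\sqsubseteq A$ is a left $\mathcal O$-essential counterexample, then $C$ has at most $e$ edges.*

*Proof.* Saturation does not apply, so $C$ is $\mathcal H$-closed. Decomposition does not apply, so no $C_d$ or $C\setminus d$, for non-root $d$, is open. Every proper fragment is a pruning of one of these, and hence is not open. The fragment given by Lemma 4 is therefore $C$ itself. □

### Counting steps

Lemma 3 and Corollary 1 hold for every order of rule applications. Algorithm 1 leaves this order unspecified, and we now choose one that makes an iteration quadratic.

**Lemma 5.** *Lines 4 and 5 can be carried out in $O^*(n^2)$ steps.*

*Proof. Line 4.* The initial inclusion $A\sqsubseteq C$ has $O(n)$ nodes. Try each name once at each node. Then, level by level from the root, try merging each pair of siblings with the same role once. A rejected strengthening stays rejected as $C$ grows stronger, so after these $O(sn+n^2)$ queries $C$ is tight for $A$.

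Now compute the table and visit the edges bottom-up, trying decomposition with each name. Case (b) preserves each remaining subtree up to $\mathcal H$-equivalence, so the table and the earlier failed decomposition tests remain valid. It also preserves tightness: a strengthening of $C\setminus d'$ still has $B$ at $d$, so under $\mathcal O$ it implies the same strengthening of $C$. If case (a) never occurs, we are done.

Otherwise, stop at its first occurrence, which gives $B\sqsubseteq\exists r.C_{d'}$. No rule applies inside $C_{d'}$. Its edges have been visited, and a strengthening $F$ of $C_{d'}$ with $\mathcal O\models B\sqsubseteq\exists r.F$ could have replaced $C_{d'}$ in $C$, contradicting tightness. It remains to saturate the new root and test its single edge. Each further use of (a) recreates this situation with a strictly more general name, so there are at most $s$ repetitions.

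*Line 5.* Using one table, add to each $l(d)$ all $B$ with $\mathcal H\models C_d\sqsubseteq B$. This makes $C$ $\mathcal H$-closed, so passing to an open $C_d$ or $C\setminus d$, for non-root $d$, is a decomposition. Pass to a lowest open subtree, possibly $C$ itself. Then try deleting the subtree at each non-root node once, keeping the deletion if the result is open. This takes $O(sn)$ queries.

Every proper fragment of the result is a pruning of a concept found not to be open. By Lemma 4, the result has at most $e$ edges. We finish by exhaustive search. Each rule application adds a name or removes a node, so there are $O^*(1)$ of them, and each is found with $O^*(1)$ tables and queries. □

**Theorem 1.** *Algorithm 1 exactly learns every $\mathcal{EL}$ terminology $\mathcal O$ in $O^*\big(8^{(s+1)(e+1)}m^2\big)$ steps. In particular, it takes*
$$O\big(|\Sigma_{\mathcal O}|^{2|C_{\mathcal O}|\cdot|\Sigma_{\mathcal O}|+2}\cdot|C\sqsubseteq D|^2\big)$$
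*steps, where $C\sqsubseteq D$ is the largest counterexample it receives.*

*Proof.* A pruning is determined by its set of edges. So by Lemma 3, Line 4 has at most $s\,2^{se}$ possible outputs over the whole run.

For Line 5, let $\Sigma_{\mathcal O}$ have $a$ concept names and $b$ role names. A rooted tree with $j$ edges has at most $4^j$ shapes. There are at most $2^s$ root labels, and $b\,2^a\le 2^{s-1}$ choices of incoming role and label for each other node. By Corollary 1, the number of possible outputs is at most
$$s\sum_{j=0}^{e}2^s\,2^{(s+1)j}\ \le\ s\,2^{(s+1)(e+1)}.$$

No output is added twice. Hence the loop ends, with $\mathcal H\equiv\mathcal O$, after at most $N=2s\,2^{(s+1)(e+1)}$ iterations.

Each output has at most $se$ edges, so $|\mathcal H|=O^*(N)$. Line 1 takes $O(s^2)$ steps. By Lemmas 2 and 5, the total number of steps is
$$O^*\big(N(m+N)^2\big)=O^*\big(8^{(s+1)(e+1)}m^2\big).$$

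It remains to compare the two bounds. If $s=1$, there are no roles, so $e=0$ and both are $O(m^2)$. If $s\ge2$, then $3s+3\le 6s-3$, and for any constant $q$,
$$s^q\,8^{s+1}\cdot(e+1)^q\,2^{(3s+3)e}=O(s^{2s})\cdot O(2^{6se})=O\big(s^{2s(3e+1)}\big).$$
Since $3e+1\le c$, this is $O(s^{2cs})$. □

## 4 Conclusion

We have derived the learning bound of [3] from two facts. A right essential counterexample is a pruning of a fixed tree, and a left essential one has no more edges than some concept of the target. These facts bound the number of iterations for every teacher and every order of rule applications. With the order of Lemma 5, the running time is $2^{O(|C_{\mathcal O}|\cdot|\Sigma_{\mathcal O}|)}\cdot|C\sqsubseteq D|^2$.
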